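\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\|#1\|_{\lambda}}

\title{On Client Consensus in Heterogeneous Federated Learning:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) is usually analyzed under a uniform bound on client heterogeneity. Zeng et al.\ stated a non-convex guarantee that replaces this bound by the \textit{client consensus dynamics}, the mean squared size of the expected aggregated updates. Their proof needs an additional assumption on the local updates, a lower bound on the client learning rate, and an external variance estimate. We give a short, self-contained proof that needs none of the three. It combines one descent inequality with the triangle inequality along the client and server paths. The conclusion is also stronger, since the consensus term moves to the left-hand side of the bound. Under the additional assumption, a few more lines cover every learning rate allowed by the original proof.
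\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model without pooling their data. FedAvg~\citep{mcmahan} does so by alternating several stochastic gradient steps on each client with an averaging step on a server. When the clients have different objectives, their local models drift apart and the averaged update is biased.

Most analyses control the bias by assuming that client gradients are similar everywhere, which can be pessimistic~\citep{wang22}. The main theorem of \citet[Theorem~4.2]{zeng} instead bounds the optimization error through the aggregated updates that occur during training. Its proof, however, brings back a similarity condition that the statement does not contain. This raises the question: \textit{does the consensus bound follow directly from smoothness and bounded gradient noise?}

We show that it does (Theorem~\ref{thm:main}). A client drifts far only if its gradient is large. By smoothness, its gradient can grow only if the server moves. The descent inequality already contains a negative term that measures this movement. Hence \textit{the decrease of the objective pays for any heterogeneity that builds up during training}. We work with root mean square norms, so each link in this chain is a triangle inequality and there is no recursion to solve. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:main}.

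\section{Preliminaries \& Related Works}

The objective is $f=\sum_{i=1}^N\lambda_i f_i$ on $\mathbb{R}^d$, with weights $\lambda_i\ge0$ that sum to one. The initial model $\bs{x}^0$ is fixed, and $f(\bs{x}^0)-\inf f\le F^*$. We take $F^*>0$, since otherwise $\bs{x}^0$ is already stationary. In round $t=0,\dots,T-1$, every client takes $K$ steps from $\bs{x}_i^{t,0}=\bs{x}^t$:
\[
\begin{aligned}
&\textbf{Client: }\ \bs{x}_i^{t,k+1}=\bs{x}_i^{t,k}-\eta_l\big(\nabla f_i(\bs{x}_i^{t,k})+\bs{\varepsilon}_i^{t,k}\big),
&&\bs{g}_i^t=\bs{x}^t-\bs{x}_i^{t,K};\\
&\textbf{Server: }\ \bs{x}^{t+1}=\bs{x}^t-\eta_g\bs{G}^t,
&&\bs{G}^t={\textstyle\sum_i}\lambda_i\bs{g}_i^t.
\end{aligned}
\]
Here $\bs{\varepsilon}_i^{t,k}$ is the mini-batch noise and $\eta_l,\eta_g>0$. Put $\eta=\eta_l\eta_g$, and let $\E_t$ denote expectation given the history before round $t$. The client consensus dynamics is
\[
\Psi=\frac1T\sum_{t=0}^{T-1}\frac{\rho^t}{\eta_l^2K},\qquad \rho^t=\E\big\|\E_t\bs{G}^t\big\|^2 .
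\]
\citet{zeng} write $\|\E[\bs{G}^t]\|^2$, and their proof takes this expectation over the local noise, as we do. The unconditional reading gives a smaller $\Psi$, for which Theorem~\ref{thm:main} therefore holds too.

\textbf{Heterogeneous federated optimization }
Standard analyses assume bounded gradient dissimilarity and unroll a recursion for the squared client drift~\citep{scaffold,reddi,yang}. Our descent step, including its negative term, is the usual one from this literature; see \citet{yang}. The benefit of a small client rate with a separate server rate is also known~\citep{scaffold,malinovsky}. In place of the drift recursion we bound a maximum by a fraction of itself, a familiar device from differential equations.

\textbf{Analyses without bounded dissimilarity }
\citet{wang22} use the average drift at the optimum of a strongly convex problem. We borrow their comparison with noiseless local steps in Appendix~\ref{app:prop}. \citet{huang} and \citet{wang26} treat non-convex FedAvg under more general noise. They require each $f_i$ to be bounded below, and they pass through several lemmas to a recursion for the objective gap. The closest idea to ours is in the analysis of FedAvg with momentum by \citet{cheng}, who control client gradients by their initial values and the movement of the server. We apply that idea to plain FedAvg, where the negative descent term suffices to close the estimate.

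\section{Convergence Guarantees}

\subsection{Existing Analysis under Client Consensus Dynamics}

We use the two assumptions of the original theorem.

\begin{assumption}[Smoothness]\label{asp:smooth}
Every gradient $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Unbiasedness]\label{asp:noise}
Given the history before step $(t,k)$, each $\bs{\varepsilon}_i^{t,k}$ has mean zero and mean squared norm at most $\sigma_l^2$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~4.2]{zeng}}]\label{thm:zeng}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:noise} hold, and let $\frac1T\sum_t\rho^t$ decay polynomially in $T$. Then, for some constant learning rates $\eta_l,\eta_g$,
\begin{equation}\label{eq:target}
\min_t\E\|\nabla f(\bs{x}^t)\|^2\le
\mathcal{O}\Big(\frac{F^*}{\eta KT}\Big)+\mathcal{O}\big(\eta\sigma_l^2+\eta_l^2K\sigma_l^2\big)+\mathcal{O}(\eta\Psi).
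\end{equation}
\end{theorem}

The strength of this result lies in the admissible learning rates. For example, $\eta=1/(LKT)$ satisfies \eqref{eq:target} trivially, because $\|\nabla f(\bs{x}^0)\|^2\le2LF^*$, but it gives no convergence. We therefore keep $\eta$ free to be tuned.

\textbf{Inputs of the original proof }
Besides smooth descent, the argument in \citet[Appendix~A.2]{zeng} uses four inputs:
\begin{enumerate}
\item[(i)] their Assumption~A.1, that $\E\|\bs{g}_i^t\|^2\le\gamma\,\E\|\bs{G}^t\|^2$ for all $i$ and $t$;
\item[(ii)] a lower bound $\eta_l\ge1/(\sqrt{c}\,LK)$, alongside $\eta_l\le1/(8LK)$;
\item[(iii)] a bound on intermediate local displacements by the final one, used without proof;
\item[(iv)] a bound on the variance of $\bs{G}^t$, quoted from \citet{khaled}.
\end{enumerate}
The resulting constants in \eqref{eq:target} depend on $L$, $\gamma$, $c$ and $1/\eta_g$.

\subsection{Convergence of FedAvg from Smoothness and Unbiasedness}

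Our proof uses none of (i)--(iv), nor the decay of $\rho^t$. Write $\zeta^2=\sum_i\lambda_i\|\nabla f_i(\bs{x}^0)\|^2$. This number is always finite, so it places no restriction on the problem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:noise}, take any learning rates with
\begin{equation}\label{eq:rates}
\eta\le\frac1{4LK},\qquad
\eta_l\le\min\Big\{\frac1{8LK},\ \frac1{4\eta L^2K^2T},\ \frac{F^*}{K\zeta^2}\Big\},
\end{equation}
where the last entry is omitted if $\zeta=0$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bs{x}^t)\|^2+\frac{\Psi}{8K}
\le\frac{4F^*}{\eta KT}+3L\eta\sigma_l^2+6L^2\eta_l^2K\sigma_l^2 .
\end{equation}
\end{theorem}

Every $\eta\le1/(4LK)$ is attained by choosing $\eta_l$ as in \eqref{eq:rates} and setting $\eta_g=\eta/\eta_l$. Since $\Psi\ge0$, Theorem~\ref{thm:zeng} follows, with constants that depend only on $L$.

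\textbf{Consensus decay is a consequence }
The conditions allow ordinary FedAvg with $\eta_g=1$ and $\eta_l=1/(8LK\sqrt T)$, as soon as $\sqrt T\ge\zeta^2/(8LF^*)$. The right-hand side of \eqref{eq:main} is then at most $(32LF^*+\sigma_l^2/K)/\sqrt T$. Moreover, $\frac1T\sum_t\rho^t=\eta_l^2K\Psi=\mathcal{O}(T^{-3/2})$. Thus, at these rates, \textit{the decay assumed in Theorem~\ref{thm:zeng} holds automatically}.

\textbf{Larger learning rates }
Under (i), the original proof permits client rates that do not shrink with $T$. The next result covers that whole range. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:gamma}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:noise}, suppose that $\sum_i\lambda_i\E\|\bs{g}_i^t\|^2\le\gamma\,\E\|\bs{G}^t\|^2$ for all $t<T$. Then, for every $\eta_l\le1/(8LK)$ and every $\eta_g>0$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bs{x}^t)\|^2\le
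\frac{2F^*}{\eta KT}+\frac43L\eta\sigma_l^2+\Big(64+\frac{8\gamma}3\Big)L^2\eta_l^2K\sigma_l^2
+L\Big(1+\frac{\gamma}{4\eta_g}\Big)\eta\Psi .
\]
\end{proposition}

The first and last coefficients equal those in the explicit bound of \citet{zeng}. Their two noise coefficients are $1$ and $2(c+\gamma)$ with $c\ge64$. Ours are at most $4/3$ times these and do not involve $c$.

\textbf{Discussion: some dependence on the clients is necessary }
Heterogeneity enters Theorem~\ref{thm:main} through the choice of $\eta_l$, and Proposition~\ref{prop:gamma} through $\gamma$. A two-client example of a well-known type~\citep{woodworth} shows that it must enter somewhere. Given any $\eta_l$, take $K=2$, equal weights, no noise, $x^0=1$, and
\[
f_1(x)=x^2/2+zx,\qquad f_2(x)=-zx,\qquad z=2/\eta_l-1 .
\]
Then $L=1$, $F^*=1/4$ and $g_1^0=4-2\eta_l=-g_2^0$. The server never moves, so $\Psi=0$ while $f'(x^t)^2=1/4$ for all $t$. With constants depending only on $L$, the bound \eqref{eq:target} fails once $\eta T$ is large.

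\textbf{Limitation }
Like Theorem~\ref{thm:zeng}, our results concern full participation and fixed weights, and they show no speedup in $N$. We make no claim about the adaptive aggregation method of \citet{zeng}.

\section{Conclusion}

The consensus bound for FedAvg follows from smooth descent and the triangle inequality. For the learning rates \eqref{eq:rates}, it requires no similarity between clients, and the same inequality bounds both the gradients and the client consensus dynamics.

\begin{thebibliography}{99}

\bibitem[Cheng et~al.(2024)]{cheng}
Z.~Cheng, X.~Huang, P.~Wu, and K.~Yuan. Momentum benefits non-IID federated learning simply and provably. \textit{ICLR}, 2024. arXiv:2306.16504.

\bibitem[Huang et~al.(2023)]{huang}
K.~Huang, X.~Li, and S.~Pu. Distributed stochastic optimization under a general variance condition. arXiv:2301.12677, 2023.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
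S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \textit{ICML}, 2020.

\bibitem[Khaled et~al.(2020)]{khaled}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. \textit{AISTATS}, 2020.

\bibitem[Malinovsky et~al.(2022)]{malinovsky}
G.~Malinovsky, K.~Mishchenko, and P.~Richt\'arik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066, 2022.

\bibitem[McMahan et~al.(2017)]{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \textit{AISTATS}, 2017.

\bibitem[Reddi et~al.(2021)]{reddi}
S.~J. Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar, and H.~B. McMahan. Adaptive federated optimization. \textit{ICLR}, 2021.

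\bibitem[Wang et~al.(2022)]{wang22}
J.~Wang, R.~Das, G.~Joshi, S.~Kale, Z.~Xu, and T.~Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022.

\bibitem[Wang et~al.(2026)]{wang26}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

\bibitem[Woodworth et~al.(2020)]{woodworth}
B.~Woodworth, K.~K. Patel, and N.~Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \textit{NeurIPS}, 2020.

\bibitem[Yang et~al.(2021)]{yang}
H.~Yang, M.~Fang, and J.~Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. \textit{ICLR}, 2021.

\bibitem[Zeng et~al.(2025)]{zeng}
D.~Zeng, Z.~Xu, S.~Liu, Y.~Pan, Q.~Wang, and X.~Tang. On the power of adaptive weighted aggregation in heterogeneous federated learning and beyond. \textit{AISTATS}, 2025. arXiv:2310.02702.

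\end{thebibliography}

\appendix
\section{Convergence Guarantees}

\subsection{Useful Lemma}\label{app:lemma}

For random vectors indexed by the clients, let $\nm{\bs{z}_i}=(\sum_i\lambda_i\E\|\bs{z}_i\|^2)^{1/2}$. For a vector with no client index this is $(\E\|\bs{z}\|^2)^{1/2}$. It obeys the triangle inequality, and $\nm{\sum_j\lambda_j\bs{z}_j}\le\nm{\bs{z}_i}$ by Jensen's inequality. All iterates have finite norm, since the gradients are Lipschitz. By Assumption~\ref{asp:noise}, noises from different steps are orthogonal, so \textit{the noise summed over $m$ steps has norm at most $\sqrt m\,\sigma_l$}.

Put $a=\eta_lKL$, $b=\eta KL$ and $s=\sigma_l/\sqrt K$. The server step is $\bs{x}^{t+1}=\bs{x}^t-\eta K(\bs{p}^t+\bs{n}^t)$, where
\[
\bs{p}^t=\frac1K\sum_{k<K}\sum_i\lambda_i\nabla f_i(\bs{x}_i^{t,k}),\qquad
\bs{n}^t=\frac1K\sum_{k<K}\sum_i\lambda_i\bs{\varepsilon}_i^{t,k}.
\]
The noise bound gives $\nm{\bs{n}^t}\le s$ and $\nm{\sum_{\tau<t}\bs{n}^\tau}\le\sqrt t\,s$. We measure the client gradients, the drift and the server movement by
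\[
U_t=\nm{\nabla f_i(\bs{x}^t)},\qquad
B_t=L\max_{0\le k\le K}\nm{\bs{x}_i^{t,k}-\bs{x}^t},\qquad
P=\Big(\frac1T\sum_{t<T}\nm{\bs{p}^t}^2\Big)^{1/2}.
\]
Smoothness gives $\nm{\nabla f_i(\bs{x}_i^{t,k})-\nabla f_i(\bs{x}^t)}\le B_t$, and averaging gives $\nm{\bs{p}^t-\nabla f(\bs{x}^t)}\le B_t$.

\begin{lemma}[Drift and descent]
Under Assumptions~\ref{asp:smooth} and~\ref{asp:noise}, for any learning rates,
\begin{gather}
B_t\le a(U_t+B_t+s),\label{eq:drift}\\
\frac1T\sum_{t<T}\E\|\nabla f(\bs{x}^t)\|^2+P^2\le\frac{2F^*}{\eta KT}+\frac1T\sum_{t<T}\big(B_t^2+b\nm{\bs{p}^t+\bs{n}^t}^2\big).\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
The displacement $\bs{x}^t-\bs{x}_i^{t,k}=\eta_l\sum_{j<k}\big(\nabla f_i(\bs{x}_i^{t,j})+\bs{\varepsilon}_i^{t,j}\big)$ has norm at most $\eta_lK(U_t+B_t)+\eta_l\sqrt K\sigma_l$. Multiplying by $L$ gives \eqref{eq:drift}. Next, $f$ is $L$-smooth, so
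\[
\nm{\nabla f(\bs{x}^t)}^2+\nm{\bs{p}^t}^2-B_t^2
\le2\,\E\langle\nabla f(\bs{x}^t),\bs{p}^t\rangle
\le\frac{2\,\E[f(\bs{x}^t)-f(\bs{x}^{t+1})]}{\eta K}+b\nm{\bs{p}^t+\bs{n}^t}^2 .
\]
The first inequality expands $\nm{\bs{p}^t-\nabla f(\bs{x}^t)}^2\le B_t^2$. The second is the quadratic upper bound on $f$, together with $\E_t\bs{n}^t=0$. Averaging over $t$ gives \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The conditions \eqref{eq:rates} say that $b\le\frac14$, $a\le\frac18$, $abT\le\frac14$ and $a\zeta^2\le LF^*$.

\textbf{Bounding the drift }
We sum the server steps and use $\sum_{\tau<T}\nm{\bs{p}^\tau}\le TP$ to get
\[
U_t\le\zeta+L\nm{\bs{x}^t-\bs{x}^0}\le\zeta+bTP+b\sqrt T s .
\]
By \eqref{eq:drift}, $B_t\le\frac87a(U_t+s)$. Squaring this sum of four terms, with $4(\frac87)^2\le6$, yields
\[
B_t^2\le6a^2\big(\zeta^2+b^2T^2P^2+b^2Ts^2+s^2\big)
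\le\frac{3F^*}{2\eta KT}+\frac38P^2+bs^2+6a^2s^2 .
\]
The last inequality holds term by term; for the first term, $a^2\zeta^2\le aLF^*\le LF^*/(4bT)$.

\textbf{Putting together }
The average of $b\nm{\bs{p}^t+\bs{n}^t}^2$ is at most $2b(P^2+s^2)\le\frac12P^2+2bs^2$. Hence \eqref{eq:descent} gives
\[
\frac1T\sum_{t<T}\E\|\nabla f(\bs{x}^t)\|^2+\frac{P^2}8\le\frac{4F^*}{\eta KT}+3bs^2+6a^2s^2 .
\]
Finally, $\E_t\bs{G}^t=\eta_lK\,\E_t\bs{p}^t$, so $\Psi\le KP^2$ by Jensen's inequality. Since $bs^2=L\eta\sigma_l^2$ and $a^2s^2=L^2\eta_l^2K\sigma_l^2$, this proves \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{app:prop}

The only condition on the rates is now $a\le\frac18$. Let $Q_t=\nm{\bs{p}^t+\bs{n}^t}=\nm{\bs{G}^t}/(\eta_lK)$.

\textbf{Bounding the drift }
We have $\nm{\bs{g}_i^t/(\eta_lK)-\nabla f_i(\bs{x}^t)}\le B_t+s$, so the hypothesis gives $U_t\le\sqrt\gamma\,Q_t+B_t+s$. Then \eqref{eq:drift} gives $B_t\le\frac43a(\sqrt\gamma\,Q_t+2s)$. Using $(u+v)^2\le\frac98u^2+9v^2$, we obtain
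\[
B_t^2\le2\gamma a^2Q_t^2+64a^2s^2 .
\]

\textbf{Bounding the variance }
Let $\bs{y}_i^k$ be the noiseless local iterates started at $\bs{x}^t$, and put $D=\max_{k\le K}\nm{\bs{x}_i^{t,k}-\bs{y}_i^k}$. The identity
\[
\bs{y}_i^k-\bs{x}_i^{t,k}=\eta_l\sum_{j<k}\big(\nabla f_i(\bs{x}_i^{t,j})-\nabla f_i(\bs{y}_i^j)+\bs{\varepsilon}_i^{t,j}\big)
\]
gives $D\le aD+\eta_lKs$, so $D\le\frac87\eta_lKs$. Now $\bs{G}^t$ is within $D$ of $\sum_i\lambda_i(\bs{x}^t-\bs{y}_i^K)$, which is determined by $\bs{x}^t$. The conditional mean is the best mean square predictor, so $\nm{\bs{G}^t-\E_t\bs{G}^t}\le D$. Therefore $Q_t^2\le\rho^t/(\eta_lK)^2+\frac43s^2$.

\textbf{Putting together }
Substituting both bounds into \eqref{eq:descent} and dropping $P^2$ gives
\[
\frac1T\sum_{t<T}\E\|\nabla f(\bs{x}^t)\|^2\le\frac{2F^*}{\eta KT}+64a^2s^2+(b+2\gamma a^2)\Big(\frac\Psi K+\frac43s^2\Big).
\]
The claim follows because $(b+2\gamma a^2)/K\le(b+\gamma a/4)/K=L\eta\big(1+\gamma/(4\eta_g)\big)$. \qed

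\end{document}
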